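# A Short Convergence Proof for Asynchronous Hard Thresholding with q-Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic hard thresholding with a memory of past gradients is a method for minimizing finite sums under a cardinality constraint. Gu et al. (2020, Theorem 3) bound the objective gap of its asynchronous version, AsySGHT-qM, by a geometric term plus a non-vanishing error. We give a short, self-contained proof by measuring the search direction against the gradient at the *next* iterate. **1)** Three elementary lemmas and one summation give $\mathbb{E}F(x^t)-F(x^*)\le\rho^t(F(x^0)-F(x^*))$, with no error term and with inconsistent reads allowed. **2)** This implies the theorem of Gu et al. with all of its constants, once a misprinted square root is restored and smoothness is stated in the form their proof uses. Counterexamples show that both corrections are needed. **3)** The original step size conditions turn out to exclude every positive delay. Ours allow delays, provided each step is applied to the current iterate.

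**Keywords:** hard thresholding, q-memorization, variance reduction, asynchronous computation, linear convergence

## 1. Introduction

Fitting a sparse model to a large data set leads to the problem

$$\min_{x\in\mathbb{R}^n}\ F(x)=\frac1l\sum_{i=1}^l f_i(x)\qquad\text{s.t.}\quad\|x\|_0\le k. \tag{1}$$

Two devices make gradient methods for (1) cheaper.

**Variance Reduction.** Methods such as SVRG and SAGA correct one fresh component gradient with stored ones. The q-memorization framework of Hofmann et al. (2015) describes them through the probability that a stored gradient is refreshed.

**Asynchronous Computation.** Several cores compute search directions without waiting for each other. A core may then read vectors whose coordinates were written at different times.

### 1.1 Hard Thresholding under a Cardinality Constraint

Since (1) is NP-hard, one compares the iterates with a vector $x^*$ of smaller sparsity $k^*<k$. For full gradients, Jain et al. (2014) proved a geometric rate, and Liu and Barber (2020) sharpened the analysis through the relative concavity of thresholding. Li et al. (2016) and Shen and Li (2018) treated SVRG, with an error term depending on $\nabla F(x^*)$. Zhou et al. (2018) avoided this term by using growing mini-batches, and de Vazelhes et al. (2025) simplified their proof. Gu et al. (2020) treated q-memorization, and Yuan et al. (2024) studied a sequential zeroth-order version. Table 1 lists these results.

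Table 1: Objective value bounds for hard thresholding.

| Reference | Gradient estimate | Error term |
|---|---|---|
| Jain et al. (2014); Liu and Barber (2020) | full gradient | No |
| Li et al. (2016); Shen and Li (2018) | SVRG | Yes |
| Zhou et al. (2018); de Vazelhes et al. (2025) | growing mini-batch | No |
| Gu et al. (2020) | q-memorization | Yes |
| Yuan et al. (2024) | zeroth-order q-memorization | Yes |
| Theorem 2 below | q-memorization | No |

Our subject is Theorem 3 of Gu et al. (2020). Their results on proximal and unconstrained methods are not treated here. The only earlier proof that we know is the original one. It uses five lemmas, a recursion for $\|x^t-x^*\|^2$ and a sign analysis of the coefficients in a Lyapunov sum, and it imports three estimates from Li et al. (2016).

Our proof builds on the following ideas.

- Lemma 5 is the relative concavity bound of Liu and Barber (2020), which we reprove.
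- Pairing a descent inequality with an error bound follows Luo and Tseng (1993). Peng et al. (2018) do so for nonconvex problems with delays.
- Bounding stale gradients by past step lengths comes from the analysis of incremental aggregated gradients (Gürbüzbalaban et al., 2017; Vanli et al., 2018). Driggs et al. (2019) and Zhu et al. (2026) apply this idea to stochastic memories.
- Our treatment of inconsistent reads follows Leblond et al. (2017).

The closest short proofs are those of de Vazelhes et al. (2025) and Zhu et al. (2026). The first bounds the best iterate and relies on a prescribed decay of the variance. The second is for unconstrained problems and uses a concentration bound, a windowed Lyapunov function and a burn-in estimate. We need none of these devices.

### 1.2 Contributions

1. We prove a geometric last-iterate bound with no error term (Theorem 2). The proof telescopes the objective gap itself. It needs no distance recursion, virtual gradient, unbiasedness or convexity of the components.
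2. We deduce Theorem 3 of Gu et al. (2020) on its whole parameter range (Corollary 4), after two corrections without which it is false.
3. We show that the hypotheses of that theorem force zero delay. Theorem 2 allows any bounded delay, and delays up to $l/q$ cost only a constant factor (Remark 3).

### 1.3 Outline

Section 2 recalls q-memorization. Section 3 states the algorithm and the results. Section 4 gives three counterexamples that explain our formulation. Section 5 contains the proofs and does not depend on Section 4. Section 6 concludes.

### 1.4 Notations

- $0\le k^*<k\le n$, $s=2k+k^*$, $\theta=\sqrt{k^*/k}$ and $p=q/l\in(0,1]$.
- $g_I$ is the vector $g$ with its entries outside $I$ set to zero.
- $\mathcal H_k(z)=z_K$, where $K$ indexes $k$ entries of largest magnitude, with ties broken arbitrarily.
- $\|\cdot\|$ is the Euclidean norm, and $\|g\|_{(s)}=\max_{|I|\le s}\|g_I\|$. The latter is a norm, and it is nondecreasing in the absolute value of each entry.
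- $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$, $a_+=\max\{a,0\}$ and $0^0=1$.
- $d_t=x^{t+1}-x^t$ and $e_t=F(x^t)-F(x^*)$. The gap $e_t$ may be negative.

## 2. The q-Memorization Framework

The algorithm stores a gradient $\alpha_j$ for each component. Iterations are numbered in the order in which they finish reading, and they sample after reading (Leblond et al., 2017).

**Definition 1 (q-Memorization)** *Iteration $t$ draws a pair $(i_t,J_t)$, independently of the earlier draws and of all values read by iterations $0,\dots,t$. The index $i_t$ is uniform on $\{1,\dots,l\}$, and $\mathbf P(j\in J_t)=p$ for every $j$. The iteration refreshes $\alpha_j$ for each $j\in J_t$.*

The two members of a pair may be dependent. SAGA takes $J_t=\{i_t\}$, and $q$-SAGA takes a uniform set of size $q$. The randomized forms of SVRG and S2GD refresh either all entries or none.

## 3. Asynchronous Hard Thresholding with q-Memorization

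We first describe the iteration, then state the assumptions and the bounds.

### 3.1 AsySGHT-qM

Fix a step size $\gamma>0$. As in the analysis of Gu et al. (2020), $x^0$ is $k$-sparse and initially $\alpha_j=\nabla f_j(x^0)$. Iteration $t$ has three steps.

1. **Read:** Obtain possibly inconsistent copies $\widehat x^t$ and $\widehat\alpha_j^t$.
2. **Compute:** Draw $(i_t,J_t)$ and form $\widehat v^t=\nabla f_{i_t}(\widehat x^t)-\widehat\alpha_{i_t}^t+\frac1l\sum_j\widehat\alpha_j^t$.
3. **Update:** Write $\nabla f_j(\widehat x^t)$ to $\alpha_j$ for $j\in J_t$, and set

$$x^{t+1}=\mathcal H_k(x^t-\gamma\widehat v^t). \tag{2}$$

Gu et al. use two recursions for their ideal iterates. Their equation (29) uses (2), while their Algorithm 2 and equation (9) use

$$x^{t+1}=\mathcal H_k(\widehat x^t-\gamma\widehat v^t). \tag{2'}$$

Theorem 2 concerns (2). Their theorem, Corollary 4 below, is proved for both.

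### 3.2 Convergence Analysis of AsySGHT-qM

#### 3.2.1 Preliminaries

We write $L$ and $\mu$ for the constants $\rho_s^+$ and $\rho_s^-$ of Gu et al.

**Assumption 1 (RSS)** *For each $i$, $\|\nabla f_i(x)-\nabla f_i(y)\|_{(s)}\le L\|x-y\|$ whenever $\|x-y\|_0\le s$.*

Integrating along a segment gives

$$f_i(x)\le f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac L2\|x-y\|^2\qquad\text{if }\|x-y\|_0\le s. \tag{3}$$

Gu et al. state restricted strong smoothness as (3). However, they use it as a Lipschitz bound on gradients that implies Assumption 1 (see their equation (13)).

For convex $f_i$ the two forms are equivalent, by a standard argument. Put $\phi=f_i-f_i(y)-\langle\nabla f_i(y),\cdot-y\rangle\ge0$ and $g=\nabla\phi(x)$. For $|I|\le s$, two applications of (3) give
$$0\le\phi(x-g_I/L)\le\phi(x)-\tfrac1{2L}\|g_I\|^2\le\tfrac L2\|x-y\|^2-\tfrac1{2L}\|g_I\|^2.$$

**Assumption 2 (RSC)** *There is $\mu>0$ such that $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2$ whenever $\|x-y\|_0\le s$.*

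Comparison with (3) shows that $\mu\le L$.

Bounded overlap means that iteration $u$ finishes before iteration $r$ starts whenever $r>u+\tau$. A read can therefore miss only the last $\tau$ steps. Moreover, a gradient stored by iteration $u$ cannot be read by iteration $t$ if it was refreshed by some $r$ with $u+\tau<r<t-\tau$. We use only these two consequences.

**Assumption 3 (Bounded overlap)** *There is an integer $\tau\ge0$ with the following properties.*

*(a) $\widehat x^t=x^t-\sum_{w=(t-\tau)_+}^{t-1}S_w^td_w$, where the $S_w^t$ are diagonal matrices with entries in $\{0,1\}$.*

*(b) Each coordinate of $\widehat\alpha_j^t$ equals that coordinate of $\nabla f_j(\widehat x^u)$ for some live index $u$, which may depend on the coordinate. Here $u$ is called live for $(j,t)$ if*
$$u\in\{0\}\cup\{r<t:j\in J_r\}\qquad\text{and}\qquad j\notin J_r\ \text{ for all }\ u+\tau<r<t-\tau.$$

Part (a) is equation (12) of Gu et al. The index $u=0$ accounts for the initial memory, since $\widehat x^0=x^0$. Each iterate has finitely many possible values, so all expectations below are finite.

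#### 3.2.2 Convergence Analysis

For a target rate $\rho\in(1-p,1)$, put
$$\delta=1-\frac{1-p}{\rho}\in(0,p].$$

**Theorem 2** *Let Assumptions 1–3 hold for the iteration (2), and let $x^*$ be any vector with $\|x^*\|_0\le k^*$. Suppose that $\rho\in(1-p,1)$ satisfies*

$$\frac1\rho\le1+\frac34(\gamma\mu-\theta), \tag{4}$$

$$\gamma L(1+p\tau)\Big(27\tau+\frac{21}\delta\Big)\le\rho^{(3\tau+1)/2}. \tag{5}$$

*Then, for all $t\ge0$,*
$$\mathbb EF(x^t)-F(x^*)\le\rho^t\big(F(x^0)-F(x^*)\big).$$

**Remark 3** *For every $\tau\le l/q$, the hypotheses hold with*
$$\gamma=\frac p{552L},\qquad k\ge\frac{9k^*}{(\gamma\mu)^2},\qquad\rho=\frac1{1+\gamma\mu/2}.$$
*Indeed, $\theta\le\gamma\mu/3$ gives (4). Also $\rho\ge1-p/2\ge2^{-p}$ and $\delta\ge p/2$, so the left side of (5) is at most $1/4$ and the right side is at least $1/4$. Restrictions of the form $\gamma=O(p/L)$ and $k=\Omega(k^*/(\gamma\mu)^2)$ are also present in the original theorem, as Section 5.2 shows.*

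We now state the theorem of Gu et al. The abbreviations $A$, $C$ and $D$ are ours.

**Corollary 4 (Theorem 3 of Gu et al., 2020, corrected)** *Let Assumptions 1–3 hold for (2) or for (2′), and let $\|x^*\|_0\le k^*$. Take $\beta\in(0,1)$ and $c\ge0$, and put*
$$\alpha=1+\frac{2\sqrt{k^*}}{\sqrt{k-k^*}},\qquad\varrho=\alpha(1+\beta)\Big(1-\frac{\gamma\mu}2\Big),\qquad\varsigma=\frac{4n+4c}{\gamma^2}+2.$$
*Let $\max\{\varrho,1-p\}<\rho<1$, and define*
$$\begin{aligned}
A&=6\varsigma\tau^2L^2\gamma^2\rho^{-\tau-1}+12\varsigma pL^2\gamma^2\tau^3\rho^{-2\tau-2},\qquad\nu=2/(1-A),\\
\omega&=\alpha\big((1+1/\beta)\gamma^2\tau\varsigma+2(1+\beta)\varsigma\tau L\gamma^3(1+3L\gamma)\big),\\
\Gamma&=\nu\omega\rho^{-\tau-1}+12\nu\alpha(1+\beta)\varsigma pL^2\gamma^4\tau\rho^{-2\tau-2},\\
C&=2\alpha(1+\beta)\gamma^2+\Gamma,\qquad D=\alpha(1+\beta)\gamma-12C.
\end{aligned}$$
*Suppose that $A<1$ and*
$$12C(1+L/\delta)\le\alpha\gamma. \tag{6}$$
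*Then, with $\widetilde I=\operatorname{supp}\mathcal H_k(\nabla F(x^*))\cup\operatorname{supp}x^*$,*
$$\mathbb EF(x^t)-F(x^*)\le\rho^t\,\frac{(2\rho-\varrho)\|x^0-x^*\|^2}{(1-\varrho/\rho)D}+\frac{3C\,\|\nabla F(x^*)_{\widetilde I}\|^2}{(1-\rho)(1-\varrho)D}. \tag{7}$$

One correction is the form of Assumption 1. The other is the denominator of $\alpha$, which Gu et al. print as $k-k^*$. The result they quote for it (Li et al., 2016, Lemma 3.3) has $\sqrt{k-k^*}$.

## 4. Counterexamples

The first two examples show that neither correction can be omitted. The third shows that Theorem 2 fails for (2′).

**The square root is needed.** Take $l=q=1$, $\tau=0$, $n=3m$, $k=2m$ and $k^*=m$. Let $F$ be the sum, over $m$ disjoint triples of coordinates $(y_1,y_2,y_3)$, of
$$\tfrac12\big[(y_1+y_3-1)^2+(y_2+y_3-1)^2+(y_3-1)^2\big].$$
The Hessian has eigenvalues $1$ and $2\pm\sqrt3$, so we may take $\mu=1/4$ and $L=4$. The minimizer $x^*$ has every triple equal to $(0,0,1)$. With the printed value $\alpha=1+2/\sqrt m$, all hypotheses hold for $\gamma=1/240$, small $\beta$ and large $m$. The right side of (7) then tends to zero.

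Now start with every triple equal to $(1,1,0)$. A gradient step gives $(1,1,\gamma)$, and thresholding restores $(1,1,0)$. Thus $e_t=m/2$ for all $t$. Liu and Barber (2020, Theorem 2) also use fixed points to obtain lower bounds.

**The one-sided bound (3) is not enough.** Take $n=k=1$, $k^*=0$, $q=l$, $\tau=0$ and $x^0=1$. Let $f_i(x)=a_ix^2/2$, where $a_i=2$ for $i<l$ and $a_l=2-l$. The $a_i$ have mean $1$ and variance $l-1$. Hence $F(x)=x^2/2$, and (3) holds with $L=2$. The parameter conditions hold for $\gamma=1/144$ and small $\beta$, whatever $l$ is.

For $t\ge1$ we have $d_t=-\gamma(a_{i_t}d_{t-1}+x^{t-1})$, so $\mathbb Ed_t^2\ge\gamma^2(l-1)\mathbb Ed_{t-1}^2$. Since $d_0\ne0$, the sequence $\mathbb EF(x^t)$ is unbounded when $l>1+\gamma^{-2}$.

**The recursion (2′) can diverge for arbitrarily small steps.** Take $n=k=l=q=1$, $\tau=3$ and $F(x)=x^2/2$, and set $x^t=1$ for $t\le0$. Assumption 3 permits $\widehat x^t=x^t-d_{t-1}-d_{t-3}$, which turns (2′) into
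$$x^{t+1}=(1-\gamma)(x^{t-1}-x^{t-2}+x^{t-3}).$$
The numbers $b_t=(-1)^{t+1}d_t$ satisfy $b_0=\gamma$ and $b_t=(1-\gamma)(b_{t-2}+b_{t-3}+b_{t-4})$ for $t\ge1$. They grow geometrically for every $\gamma\in(0,2/3)$.

## 5. Proofs of Theorem 2 and Corollary 4

### 5.1 Proof of Theorem 2

Define the error of the search direction relative to the next iterate by
$$\varepsilon_t=\|\widehat v^t-\nabla F(x^{t+1})\|_{(s)}.$$
Lemma 5 is the one fact about thresholding that we need. Lemma 6 bounds the progress of an iteration in terms of $\varepsilon_t$ and $\|d_t\|$. Lemma 7 bounds $\varepsilon_t$ by step lengths. Summing over $t$ then proves the theorem.

**Lemma 5 (Liu and Barber, 2020)** *If $x=\mathcal H_k(z)$ and $\|y\|_0=k'\le k$, then*
$$2\langle x-z,x-y\rangle\le\sqrt{k'/k}\,\|x-y\|^2.$$

**Proof** Let $K$ be the set of $k$ retained indices, $Y=\operatorname{supp}y$ and $m=|Y\setminus K|$. Then $|K\setminus Y|=k-k'+m$, and $m\le k'$ gives $m\le(k'/k)|K\setminus Y|$. No discarded entry exceeds a retained entry in magnitude, so $\|z_{Y\setminus K}\|\le\sqrt{k'/k}\,\|x_{K\setminus Y}\|$. Therefore
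$$2\langle x-z,x-y\rangle=2\langle z_{Y\setminus K},y_{Y\setminus K}\rangle\le\sqrt{k'/k}\,\big(\|x_{K\setminus Y}\|^2+\|y_{Y\setminus K}\|^2\big)\le\sqrt{k'/k}\,\|x-y\|^2.\qquad\blacksquare$$

**Lemma 6** *Under Assumption 2 and (4), every step of (2) satisfies*
$$12\gamma\,(e_{t+1}/\rho-e_t)\le9\gamma^2\varepsilon_t^2-\|d_t\|^2.$$

**Proof** Let $I$ be the union of the supports of $x^t$, $x^{t+1}$ and $x^*$. Put
$$d=d_t,\qquad z=x^t-\gamma\widehat v^t,\qquad\xi=\gamma\big(\nabla F(x^{t+1})-\widehat v^t\big)_I.$$
Since $|I|\le s$, we have $\|\xi\|\le\gamma\varepsilon_t$. On $I$, the vector $\gamma\nabla F(x^{t+1})$ equals $(\xi-d)+(x^{t+1}-z)$.

For $y\in\{x^t,x^*\}$, the vector $h=x^{t+1}-y$ is supported in $I$. Assumption 2 at $x^{t+1}$ and Lemma 5 give
$$2\gamma\big(F(x^{t+1})-F(y)\big)\le2\langle\xi-d,h\rangle+\Big(\sqrt{\|y\|_0/k}-\gamma\mu\Big)\|h\|^2.$$
Taking $y=x^t$ yields
$$2\gamma(e_{t+1}-e_t)\le2\langle\xi-d,d\rangle+\|d\|^2=\|\xi\|^2-\|\xi-d\|^2. \tag{8}$$
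Next take $y=x^*$ and put $\sigma=\frac43(1/\rho-1)$. By (4), $0<\sigma\le\gamma\mu-\theta$, so
$$2\gamma\sigma e_{t+1}\le2\langle\xi-d,\sigma h\rangle-\|\sigma h\|^2\le\|\xi-d\|^2. \tag{9}$$
Add $\frac34$ of (9) to (8) and multiply by $6$:
$$12\gamma(e_{t+1}/\rho-e_t)\le6\|\xi\|^2-\tfrac32\|\xi-d\|^2=9\|\xi\|^2-\|d\|^2-\tfrac12\|3\xi-d\|^2.\qquad\blacksquare$$

**Lemma 7** *Put $\Delta_t=(\mathbb E\|d_t\|^2)^{1/2}$ and $\lambda_m=(1-p)^{(m-3\tau-1)_+/2}$. Under Assumptions 1 and 3,*
$$\|\varepsilon_t\|_{L^2}\le3L(1+p\tau)\sum_{w=0}^t\lambda_{t-w}\Delta_w.$$

**Proof** Fix $j$ and let $R_j=\|\widehat\alpha_j^t-\nabla f_j(x^t)\|_{(s)}$. For each $u$ that is live for $(j,t)$, join $\widehat x^u$ to $x^t$ by a path. The path first takes the increments $S_w^ud_w$ of Assumption 3(a) to reach $x^u$, and then follows $x^u,x^{u+1},\dots,x^t$. Every increment is $2k$-sparse.

Consider all edges $(a,b)$ of these paths, counting each shared edge $(x^w,x^{w+1})$ once. Assumption 3(b) gives, coordinate by coordinate,
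$$|\widehat\alpha_j^t-\nabla f_j(x^t)|\le\sum_{(a,b)}|\nabla f_j(a)-\nabla f_j(b)|.$$
By Assumption 1, $R_j$ is therefore at most $L$ times the total length of the edges.

The step $d_w$ produces at most $1+B_w$ edges, each of length at most $\|d_w\|$, where
$$B_w=\#\{u:w<u\le w+\tau,\ j\in J_u\}.$$
It produces none unless some live $u$ satisfies $u\le w+\tau$. In that case $j\notin J_r$ for all $w+2\tau<r<t-\tau$. Let $\chi_w$ be the indicator of this last event. Then
$$R_j\le L\sum_{w<t}(1+B_w)\,\chi_w\,\|d_w\|.$$

The three factors in each term are independent, because $d_w$ is determined by iterations $0,\dots,w$, while $B_w$ and $\chi_w$ depend on disjoint sets of later draws. We have $\|\chi_w\|_{L^2}=\lambda_{t-w}$. Since $B_w$ is binomial with parameters $\tau$ and $p$,
$$\mathbb E(1+B_w)^2\le1+3p\tau+p^2\tau^2\le(1+\tfrac32p\tau)^2.$$
The triangle inequality in $L^2$ now gives
$$\|R_j\|_{L^2}\le L(1+\tfrac32p\tau)\sum_{w<t}\lambda_{t-w}\Delta_w. \tag{10}$$
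The same bound holds for $R_{i_t}$, because $i_t$ is independent of $(R_1,\dots,R_l)$.

Finally, the definition of $\widehat v^t$ gives
$$\varepsilon_t\le\|\nabla F(x^t)-\nabla F(x^{t+1})\|_{(s)}+\|\nabla f_{i_t}(\widehat x^t)-\nabla f_{i_t}(x^t)\|_{(s)}+R_{i_t}+\frac1l\sum_jR_j.$$
By Assumptions 1 and 3(a), the first two terms sum to at most $L\sum_{w=(t-\tau)_+}^t\|d_w\|$, and $\lambda_{t-w}=1$ in this range. Take $L^2$ norms and apply (10) to the last two terms. ∎

**Proof of Theorem 2** Put $\kappa_m=9\gamma L(1+p\tau)\rho^{-m/2}\lambda_m$ and $a=\sqrt{(1-p)/\rho}$, so that $\delta=1-a^2$. Splitting the series at $m=3\tau+1$ gives
$$\rho^{(3\tau+1)/2}\sum_{m\ge0}\rho^{-m/2}\lambda_m\le3\tau+1+\frac1{1-a}=3\tau+\frac{(2-a)(1+a)}\delta\le3\tau+\frac9{4\delta}.$$
Hence (5) implies $\sum_m\kappa_m\le1$. By Lemma 7 and the Cauchy–Schwarz inequality,
$$9\gamma^2\rho^{-t}\,\mathbb E\varepsilon_t^2\le\Big(\sum_{w\le t}\kappa_{t-w}\,\rho^{-w/2}\Delta_w\Big)^2\le\sum_{w\le t}\kappa_{t-w}\,\rho^{-w}\Delta_w^2.$$
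Multiply Lemma 6 by $\rho^{-t}$, take expectations and sum over $t<T$. The left side telescopes, and we obtain
$$12\gamma\big(\rho^{-T}\mathbb Ee_T-e_0\big)\le\Big(\sum_{m\ge0}\kappa_m-1\Big)\sum_{w<T}\rho^{-w}\Delta_w^2\le0.\qquad\blacksquare$$

### 5.2 Proof of Corollary 4

It remains to compare constants. Since $\nu\ge2$ and $\Gamma\ge0$, condition (6) gives
$$\gamma\mu\le\gamma L\le\frac\delta{24}\le\frac1{24},\qquad\rho>\varrho\ge\frac{47}{48},\qquad0<D\le\alpha(1+\beta)\gamma.$$

**The hypotheses force $\tau=0$.** From $\varrho<1$ we get $(1+\beta)(1-\gamma\mu/2)<1$, that is, $(1+1/\beta)\gamma\mu>2$. By (6),
$$\alpha\gamma\ge12L\Gamma\ge24\alpha L(1+1/\beta)\gamma^2\tau\varsigma\ge48\alpha\gamma\tau\varsigma.$$
Since $\varsigma\ge2$, the integer $\tau$ is zero. In particular, (2) and (2′) coincide.

**Theorem 2 applies.** Condition (5) holds because $21\gamma L/\delta\le7/8\le\sqrt\rho$. Since $\alpha\ge1+2\theta$,
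$$\rho>(1+2\theta)(1-\gamma\mu/2)\ge1-\tfrac12(\gamma\mu-\theta).$$
Thus $0<1/\rho-1\le\frac{24}{47}(\gamma\mu-\theta)$, which implies (4). We conclude that $\mathbb Ee_t\le\rho^te_0$.

**This bound implies (7).** Let $g=\nabla F(x^*)$ and $I=\operatorname{supp}x^0\cup\operatorname{supp}x^*$. Then
$$\|g_I\|^2\le\|\mathcal H_k(g)\|^2+\|g_{\operatorname{supp}x^*}\|^2\le2\|g_{\widetilde I}\|^2.$$
By (3) and Young's inequality,
$$e_0\le\gamma\|g_I\|^2+\Big(\frac1{4\gamma}+\frac L2\Big)\|x^0-x^*\|^2\le\frac{\|x^0-x^*\|^2}{2\gamma}+2\gamma\|g_{\widetilde I}\|^2.$$
In (7), the coefficient of $\rho^t\|x^0-x^*\|^2$ is at least $\varrho/D\ge1/(2\gamma)$. The coefficient of $\|g_{\widetilde I}\|^2$ is at least $3C/D\ge6\gamma$. So the right side of (7) is at least $\rho^te_0$. ∎

## 6. Conclusion

One thresholding inequality, applied at $x^t$ and at $x^*$, contracts the objective gap and leaves a negative squared step length. These negative terms absorb the errors caused by both the memory and the delays. The argument recovers the corrected theorem of Gu et al. (2020), removes its error term, and covers positive delays for the recursion (2).
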